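# A Derivative-Free Slicing Method for Equations That Are Pseudomonotone in Unknown Curvilinear Coordinates and Its Optimality in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Derivative-free projection methods solve a convex constrained system $\Omega(x)=0$ when $\Omega$ is pseudomonotone. This property depends on the coordinates. We require it only near one solution, and only after an unknown nonsingular $C^1$ change of variables and an unknown nonsingular Lipschitz recombination of the equations. If the solution lies on the boundary of the feasible set, we also need a compatibility condition, which is automatic for pseudomonotone maps. For Hölder continuous $\Omega$ on $\mathbb R^n$, a parameter-free method finds feasible points with residual at most $C\exp(-ck^{1/n})$ after $k$ evaluations, where $C,c>0$ depend on the problem. The exponent $1/n$ is optimal. For fixed $n$ and $\varepsilon\to0$, order $\log^n(1/\varepsilon)$ evaluations are necessary in the worst case. This holds even for randomized methods that use derivatives, and even for unconstrained problems that are monotone up to transformations close to the identity.

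**Keywords:** nonlinear equations; pseudomonotone function; hidden monotonicity; derivative-free method; global convergence; evaluation complexity

**MSC:** 65H10; 90C56; 47H05; 68Q25

## 1. Introduction

Let $E\subset\mathbb R^n$ be nonempty, closed and convex, and let $\Omega:\mathbb R^n\to\mathbb R^n$ be continuous. We wish to solve

$$\Omega(x)=0,\qquad x\in E, \tag{1}$$

using values of $\Omega$ and the Euclidean projection $P_E$.

Many methods for (1) descend from the hyperplane projection scheme of Solodov and Svaiter [1]. One is the MZPRP method of Sulaiman, Awwal, Malik, Pakkaranang and Panyanak [2]. Their main theorem states that $\liminf_k\|\Omega(x_k)\|=0$ if (1) is solvable and $\Omega$ is Lipschitz continuous and pseudomonotone on $\mathbb R^n$, that is,

$$\Omega(y)^T(x-y)\ge0\ \Longrightarrow\ \Omega(x)^T(x-y)\ge0 .$$

(The implication is printed in reverse in [2], but the proofs there use this standard form.) Only one consequence is used, the Minty condition at a solution $x^*$:

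$$\Omega(x)^T(x-x^*)\ge0\qquad\text{for all }x. \tag{2}$$

Several stronger results are known. Lipschitz continuity can be replaced by continuity; see [3] for variational inequalities, and [4] and its references for equations. Under the Minty condition, Anagnostides, Farina, Sandholm and Zhang [5] solve Lipschitz variational inequalities in time polynomial in $n$ and $\log(1/\varepsilon)$. They also treat a range of the weak Minty condition of [6], and Minty inclusions are studied in [7].

These hypotheses are tied to the given coordinates. For example, the map

$$\Omega(x)=(x_1-x_2^2,\ x_2^5) \tag{3}$$

is monotone in the variables $y=(x_1-x_2^2,\,x_2)$. Yet it violates (2) in every neighbourhood of its only zero, and multiplication by a constant nonsingular matrix does not repair this (Section 5). Monotonicity hidden by a nonlinear map is studied in [8,9], where the algorithms have access to that map.

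Here the transformation is unknown. Our model case is

$$M(x)\,\Omega(x)=F(\Psi(x))\qquad\text{near a solution }x^*, \tag{4}$$

where $F$ is pseudomonotone, $\Psi$ is a local $C^1$ diffeomorphism, and $M$ is a Lipschitz matrix function with $M(x^*)$ nonsingular. The method knows neither $F,\Psi,M$ nor the neighbourhood. The contributions are as follows.

- The hypotheses of [2] are replaced by a strictly weaker local condition, Assumption 1. It covers (4) when $x^*$ is interior to $E$, and under a compatibility condition when $x^*$ is on the boundary.
- Under this condition the residuals tend to zero. If $\Omega$ is Hölder continuous near $x^*$, a feasible point with residual at most $\varepsilon$ is found in $O(\log^n(1/\varepsilon))$ evaluations, with a constant that depends on the problem (Theorem 1). No error bound or differentiability of $\Omega$ is assumed.
- For every fixed $n$, this order is optimal in the worst case, even among randomized methods that receive all derivatives of $\Omega$ (Theorem 2).
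- For $n\ge2$, omitting the compatibility condition raises the worst-case cost to at least a power of $1/\varepsilon$ (Proposition 2).

To our knowledge, no polylogarithmic bound was known for (4). For general Lipschitz equations with $n\ge2$, the cost is at least a power of $1/\varepsilon$ [10]. Our constants grow rapidly with $n$, so the method is not intended for large-scale computation. When (2) itself holds, cutting-plane methods such as [5] are faster.

Section 2 describes the method and Section 3 proves its convergence. Section 4 proves the lower bound. Section 5 gives classes of problems to which the results apply, and Section 6 concludes.

## 2. Motivation and Proposed Method

We write $\|\cdot\|$ for the Euclidean norm and put

$$G(x)=x-P_E(x).$$

The map $G$ is nonexpansive and vanishes exactly on $E$.

Under (4), the vector $x-x^*$ in (2) is replaced by an unknown vector field $\Phi(x)$ that vanishes at $x^*$. If a matrix $B$ is close to the derivative of $\Phi$ at $x^*$, then $\varphi(x)=x-B^{-1}\Phi(x)$ is locally a contraction with a small constant, and

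$$\big(B^T\Omega(x)\big)^T\big(x-\varphi(x)\big)\ge0 .$$

An evaluation therefore gives a half-space containing $\varphi(x)$. This half-space need not contain $x^*$, so the usual projection and cutting-plane arguments do not apply.

Instead, we compare two candidates for $\varphi$. If their values lie on opposite sides of a coordinate hyperplane, a pointwise convex combination of them takes its values in that hyperplane. This combination is a candidate for a problem with one dimension fewer. Refuting all such lower-dimensional candidates rules out one of the two sides.

The trial step below follows the idea of [1,3,5]. Recursion on coordinate slices is classical in fixed-point computation [11]. There, and in the faster method of [12], the contraction itself can be evaluated, which is not possible here.

**Cubes.** A *$d$-cube* with centre $c$ and radius $\rho>0$ is a set

$$Q=\{x:\ |x_i-c_i|\le\rho\ \text{ for } i\in I,\quad x_i=c_i\ \text{ for } i\notin I\},\qquad |I|=d.$$

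The indices in $I$ are called free. We write $2Q$ for the concentric cube of radius $2\rho$. Lipschitz constants of maps on cubes refer to $\|\cdot\|_\infty$.

**Probes.** Fix a nonsingular matrix $B$ and a step length $\alpha>0$. To *probe* a point $u$, evaluate $\Omega(u)$ and $\Omega(P_E(u))$. Choose $H\in\{\Omega,G\}$ to maximize $\|B^TH(u)\|_1$, and set

$$z=u-\alpha\,\operatorname{sgn}\big(B^TH(u)\big),\qquad g=\frac{B^TH(z)}{\|B^TH(z)\|_1}. \tag{5}$$

The sign is taken componentwise, and $g=0$ if $H(z)=0$. A probe uses at most three evaluations of $\Omega$. Its *answer* is the pair $(u,g)$. A map $\varphi$ *agrees* with this answer if

$$g^T\big(u-\varphi(u)\big)\ge\alpha/4. \tag{6}$$

---

**Algorithm 1:** Slice$(Q)$, for fixed $B$ and $\alpha$.

**Input:** A $d$-cube $Q$ with centre $c$, radius $\rho$ and free indices $I$.

**Step 1:** If $d=0$ or $\rho<\alpha/4$, probe $c$ and return.

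**Step 2:** For each $i\in I$, call Slice$(Q\cap\{x_i=c_i\})$. Then decide whether some $5^{-d}$-Lipschitz map $\varphi':Q\to Q$ agrees with all answers obtained during that call and satisfies

$$\varphi_i'(c)\le c_i-\rho/2. \tag{7}$$

If so, set $c_i^+=c_i-\rho/8$. Otherwise set $c_i^+=c_i+\rho/8$.

**Step 3:** Replace $c_i$ by $c_i^+$ for all $i\in I$, and replace $\rho$ by $7\rho/8$. Go to Step 1 with this smaller cube.

---

The decision in Step 2 is a linear feasibility problem. Let $(u_a,g_a)$, $1\le a\le N$, be the answers of the call, and put $u_0=c$. We look for $w_0,\dots,w_N\in Q$ such that

$$\|w_a-w_b\|_\infty\le5^{-d}\|u_a-u_b\|_\infty,\qquad g_a^T(u_a-w_a)\ge\frac\alpha4\ \ (a\ge1),\qquad (w_0)_i\le c_i-\frac\rho2 .$$

A map $\varphi'$ gives the solution $w_a=\varphi'(u_a)$. Conversely, given a solution, define the $l$-th component of $\varphi'(x)$ as $\min_a\{(w_a)_l+5^{-d}\|x-u_a\|_\infty\}$, truncated to the range of the $l$-th coordinate on $Q$. This is McShane's extension [13].

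The outer algorithm tries all cubes and matrices, giving geometrically less work to later ones. Fix an enumeration $(Q_i,B_i)$, $i\ge1$, of all pairs consisting of an $n$-cube with rational centre and rational radius $\rho_i$, and a nonsingular rational matrix.

---

**Algorithm 2:** The slicing method.

**Input:** A point $x_0\in E$. Evaluate $\Omega(x_0)$ and set $s=1$.

**Step 1:** For $i=1,\dots,s$, run Slice$(Q_i)$ with $B=B_i$ and $\alpha=2^{-p}\rho_i$, where $p=2^{s-i}$.

**Step 2:** Increase $s$ by one and go to Step 1.

**Output:** After $k$ evaluations of $\Omega$, let $x_k$ be a point of least residual among $x_0$ and the points $P_E(u)$ evaluated so far.

---

## 3. Convergence Analysis

A map $\Phi$ is *strictly differentiable* at $x^*$, with derivative $J$, if the Lipschitz constant of $x\mapsto\Phi(x)-Jx$ on a ball about $x^*$ tends to zero with the radius. Every $C^1$ map has this property.

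**Assumption 1.** *The map $\Omega$ is continuous. There are a point $x^*\in E$, a neighbourhood $U$ of $x^*$ in $\mathbb R^n$, and a map $\Phi:U\to\mathbb R^n$ such that:*

*(A1) $\Phi(x^*)=0$, and $\Phi$ is strictly differentiable at $x^*$ with nonsingular derivative $J$.*

*(A2) $\Omega(x)^T\Phi(x)\ge0$ for all $x\in U$.*

*(A3) $G(x)^T\Phi(x)\ge0$ for all $x\in U$.*

Taking $x=x^*-tJ^{-1}\Omega(x^*)$ in (A2) and letting $t\downarrow0$ shows that $\Omega(x^*)=0$. Condition (A3) is the compatibility condition. If $x^*$ is interior to $E$, it holds after shrinking $U$.

**Remark 1.** *The hypotheses of [2] imply Assumption 1 with $\Phi(x)=x-x^*$. Indeed, (A2) is then (2), and $G(x)^T(x-x^*)\ge\|G(x)\|^2$ by the projection inequality. The converse fails. For $E=\mathbb R$ and $\Omega(x)=-x$, Assumption 1 holds with $\Phi=\Omega$, while every MZPRP step moves away from the solution.*

Call a pair $(Q,B)$, with $Q$ an $n$-cube and $B$ nonsingular, *admissible* if $2Q\subset U$ and the map

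$$\varphi(x)=x-B^{-1}\Phi(x) \tag{8}$$

is $5^{-n}$-Lipschitz on $2Q$ and sends $Q$ into $Q$. We first show that Algorithm 2 meets such a pair.

**Lemma 1.** *Suppose that Assumption 1 holds. Then some pair $(Q_i,B_i)$ is admissible.*

**Proof of Lemma 1.** By (A1), there is a rational $\rho>0$ such that the cube of radius $3\rho$ about $x^*$ lies in $U$, and $x-J^{-1}\Phi(x)$ is $\frac12 5^{-n}$-Lipschitz on it. In particular, $\Phi$ is Lipschitz there. Hence (8) is $5^{-n}$-Lipschitz on this cube for every rational $B$ close enough to $J$.

Let $Q$ have radius $\rho$ and a rational centre $c$ with $\|c-x^*\|_\infty\le\rho/2$. Then $2Q$ lies in the cube above. Since $\varphi(x^*)=x^*$, every $x\in Q$ satisfies

$$\|\varphi(x)-c\|_\infty\le\frac15\cdot\frac{3\rho}2+\frac\rho2<\rho .\qquad\square$$

For a pair $(Q,B)$, define the modulus of continuity

$$\omega(\alpha)=\max\big\{\|B^T(H(x)-H(y))\|_1:\ H\in\{\Omega,G\},\ x,y\in2Q,\ \|x-y\|_\infty\le\alpha\big\}.$$

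The next lemma shows that (8) agrees with every answer, except possibly at approximate solutions.

**Lemma 2.** *Suppose that Assumption 1 holds. Let $(Q,B)$ be admissible with radius $\rho$, and let $0<\alpha\le\rho$. If $u\in Q$ and*

$$\max\{\|B^T\Omega(u)\|_1,\ \|B^TG(u)\|_1\}>3\omega(\alpha), \tag{9}$$

*then the map (8) agrees with the answer at $u$.*

**Proof of Lemma 2.** Put $v=B^TH(u)$ and $v'=B^TH(z)$. We have $z\in2Q$ and $\|v'-v\|_1<\|v\|_1/3$. Therefore

$$v'^T\operatorname{sgn}(v)>\tfrac23\|v\|_1,\qquad \|v'\|_1<\tfrac43\|v\|_1 .$$

It follows that $v'\ne0$ and $g^T(u-z)\ge\alpha/2$. By (A2) or (A3),

$$g^T(z-\varphi(z))=\frac{H(z)^T\Phi(z)}{\|v'\|_1}\ge0 .$$

Finally, $g^T(\varphi(z)-\varphi(u))\ge-\alpha/5$. Adding these three bounds gives $g^T(u-\varphi(u))\ge3\alpha/10$, which implies (6). $\square$

The following lemma is the main step. It uses no property of $\Omega$.

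**Lemma 3.** *Run Algorithm 1 on a $d$-cube $Q$, with arbitrary answers satisfying $\|g\|_1\le1$. Then all probed points lie in $Q$, and no $5^{-d}$-Lipschitz map $\varphi:Q\to Q$ agrees with all answers of the run.*

**Proof of Lemma 3.** Slices and updated cubes are subsets of the current cube, which proves the first claim. We prove the second by induction on $d$. If $d=0$, then $\varphi(c)=c$, so (6) fails.

Let $d\ge1$, put $\theta=5^{-d}$, and suppose that $\varphi$ agrees with all answers. We show that $\varphi$ maps each cube of the loop into itself. Assume this for the current cube, which we again call $Q$, with centre $c$ and radius $\rho$. Fix $i\in I$.

*Case 1: the map sought in Step 2 does not exist.* The restriction of $\varphi$ to $Q$ meets all requirements other than (7). Hence $\varphi_i(c)>c_i-\rho/2$. Since $\theta\le1/5$,

$$\varphi_i(Q)\subset[c_i-3\rho/4,\ c_i+\rho].$$

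This is the $i$-th side of the next cube.

*Case 2: such a map $\varphi'$ exists.* We claim that $\varphi_i(c)<c_i+\rho/2$. Suppose not. Then

$$\varphi'_i(u)\le c_i-\rho/4,\qquad \varphi_i(u)\ge c_i+\rho/4\qquad(u\in Q). \tag{10}$$

Let $S=Q\cap\{x_i=c_i\}$. For $u\in S$, there is a unique $t(u)\in(0,1)$ such that

$$\psi(u)=(1-t(u))\,\varphi'(u)+t(u)\,\varphi(u)$$

has $i$-th coordinate $c_i$. Since $Q$ is convex, $\psi$ maps $S$ into $S$. Both $\varphi$ and $\varphi'$ agree with all answers of Slice$(S)$. Inequality (6) is preserved under pointwise convex combinations, so $\psi$ agrees with them too.

To bound the Lipschitz constant of $\psi$, take $u,v\in S$ and put

$$w=(1-t(u))\big(\varphi'(u)-\varphi'(v)\big)+t(u)\big(\varphi(u)-\varphi(v)\big).$$

Then $\|w\|_\infty\le\theta\|u-v\|_\infty$ and

$$\psi(u)-\psi(v)=w+\big(t(u)-t(v)\big)\big(\varphi(v)-\varphi'(v)\big).$$

The $i$-th coordinate on the left is zero. By (10), this gives $|t(u)-t(v)|\le2\|w\|_\infty/\rho$. Since $\|\varphi(v)-\varphi'(v)\|_\infty\le2\rho$,

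$$\|\psi(u)-\psi(v)\|_\infty\le5\|w\|_\infty\le5^{-(d-1)}\|u-v\|_\infty .$$

This contradicts the induction hypothesis for $S$, and the claim follows. Consequently,

$$\varphi_i(Q)\subset[c_i-\rho,\ c_i+3\rho/4],$$

which is again the $i$-th side of the next cube.

Thus $\varphi$ maps $Q$, and in particular the next cube, into the next cube. The last cube of the loop has radius $\rho<\alpha/4$. At its centre,

$$g^T(c-\varphi(c))\le\|c-\varphi(c)\|_\infty<\alpha/4,$$

contrary to (6). $\square$

We can now bound the cost and accuracy of one run.

**Lemma 4.** *Let $Q$ be an $n$-cube of radius $\rho$, let $p\ge1$ be an integer, and let $\alpha=2^{-p}\rho$. Then Slice$(Q)$ uses at most*

$$3\,n!\,(6p+13)^n \tag{11}$$

*evaluations of $\Omega$. If Assumption 1 holds and $(Q,B)$ is admissible, then some probed point $u$ satisfies*

$$\max\{\|\Omega(u)\|,\ \|G(u)\|\}\le3\|B^{-1}\|\,\omega(\alpha). \tag{12}$$

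**Proof of Lemma 4.** Since $(8/7)^6>2$, each call performs Step 2 at most $m=6p+12$ times. Let $T_d$ be the largest number of probes in a call on a $d$-cube of radius at most $\rho$. Then $T_0=1$ and $T_d\le1+dmT_{d-1}$. By induction, $T_d\le d!\,(m+1)^d$, which gives (11).

If every probed point satisfied (9), the map (8) would agree with all answers by Lemma 2. Lemma 3 excludes this. So (9) fails at some probed point, and (12) follows. $\square$

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\{x_k\}$ be generated by Algorithm 2. Then $x_k\in E$ and*

$$\lim_{k\to\infty}\|\Omega(x_k)\|=0 .$$

*If $\Omega$ is also Hölder continuous near $x^*$, there are constants $C_1,c_1>0$, independent of $k$, such that*

$$\|\Omega(x_k)\|\le C_1\exp\big(-c_1k^{1/n}\big)\qquad(k\ge1). \tag{13}$$

*In that case, $O(\log^n(1/\varepsilon))$ evaluations give a point of $E$ with residual at most $\varepsilon$.*

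**Proof of Theorem 1.** In the Hölder case, first shrink $U$ so that $\Omega$ is Hölder continuous on $U$, with exponent $\beta\in(0,1]$. Let $(Q_i,B_i)$ be admissible, as in Lemma 1.

At each stage $s\ge i$, Lemma 4 gives a probed point $u_s\in Q_i$ satisfying (12) with $\alpha_s=2^{-p_s}\rho_i$, where $p_s=2^{s-i}$. By uniform continuity on $2Q_i$, we have $\omega(\alpha_s)\to0$. Hence $\Omega(u_s)\to0$ and $\|u_s-P_E(u_s)\|\to0$. For large $s$, the point $P_E(u_s)$ lies in $2Q_i$, so $\Omega(P_E(u_s))\to0$. As $\|\Omega(x_k)\|$ is nonincreasing, the first assertion follows.

In the Hölder case, $\omega(\alpha)=O(\alpha^\beta)$. Thus, for large $s$,

$$\|\Omega(P_E(u_s))\|\le\|\Omega(u_s)\|+O\big(\|G(u_s)\|^\beta\big)=O\big(2^{-\beta^2p_s}\big). \tag{14}$$

The bound (11) holds for every pair, admissible or not, and $6p+13\le19p$. Summing two geometric series shows that the first $s$ stages use at most $K_n2^{sn}$ evaluations, where $K_n=7\cdot19^n\,n!$.

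If $s$ is the last stage completed within $k$ evaluations, then $k<K_n2^{(s+1)n}$. Therefore

$$p_s>2^{-i-1}(k/K_n)^{1/n}.$$

Together with (14), this proves (13) for large $k$. Enlarging $C_1$ covers the remaining $k$. $\square$

**Remark 2.** *Convergence of the residuals alone could also be obtained by searching a dense subset of $E$. The content of Theorem 1 is the rate (13). If an admissible pair is known, the outer algorithm is unnecessary and Lemma 4 gives explicit constants.*

## 4. Optimality of the Rate

In this section $E=\mathbb R^n$. Fix an integer $r\ge1$ and a number $\tau>0$. Let $\|\cdot\|_{C^r}$ denote the supremum over $\mathbb R^n$ of the absolute values of all partial derivatives of orders $0,\dots,r$ of all components. Let $\mathcal F(n,r,\tau)$ be the class of $1$-Lipschitz $C^\infty$ maps $\Omega$ that satisfy $M\Omega=F\circ\Psi$ on $\mathbb R^n$, where

$$F\text{ is monotone},\qquad F(0)=0,\qquad \|\Psi-\mathrm{id}\|_{C^r}\le\tau,\qquad\|M-I\|_{C^r}\le\tau .$$

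We construct random members of this class that force $n$ nested binary searches. The idea is related to the two-dimensional herringbone construction of Etessami, Papadimitriou, Rubinstein and Yannakakis [14] for Tarski fixed points.

**The instances.** Let $m$ be a large integer and $\eta=2^{-m}$. Put $s_1=1$ and, for $j=1,\dots,n$,

$$a_j=\eta s_j^r,\qquad\delta_j=\eta a_j,\qquad s_{j+1}=\eta\delta_j,\qquad\lambda_j=\delta_n^{(r+1)(n-j+1)} .$$

The smallest $\lambda_j$ is $\lambda_1=\eta^K$, where $K$ depends only on $n$ and $r$. Fix three $C^\infty$ functions on $\mathbb R$:

- $b_0\ge0$ vanishes outside $(-1,1)$, and $\sum_{\nu\in\mathbb Z}b_0(t-\nu)=1$.
- $\sigma$ is odd and nondecreasing, and $\sigma(t)=1$ for $t\ge1$.
- $\chi$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$.

Put $b(w)=\prod_ib_0(w_i)$. Let the coefficients $\xi_{j,\nu}$, for $1\le j\le n$ and $\nu\in\mathbb Z^{j-1}$, be independent and uniform on $[0,1]$. Define

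$$h_j(w)=a_j\sum_{\nu\in\mathbb Z^{j-1}}\xi_{j,\nu}\,b(w/s_j-\nu),\qquad y_j(x)=x_j-h_j(x_1,\dots,x_{j-1}).$$

For $j=1$ there is one coefficient, and $h_1$ is constant. We also regard $y_j$ as a function on $\mathbb R^j$. With $\sigma_j=\sigma(y_j/\delta_j)$ and $\chi_j=\chi(y_j/\delta_j)$, the components of $\Omega$ are

$$\Omega_j=\lambda_j\,\sigma_j\prod_{i>j}\chi_i,\qquad j=1,\dots,n. \tag{15}$$

**Lemma 5.** *If $m$ is large enough in terms of $n,r,\tau$, then every map (15) belongs to $\mathcal F(n,r,\tau)$, and each $y_j$ is $2$-Lipschitz for $\|\cdot\|_\infty$. Moreover, $\|\Omega(x)\|\ge\lambda_1$ whenever $|y_j(x)|>\delta_j$ for some $j$.*

**Proof of Lemma 5.** Let $\Psi=(y_1,\dots,y_n)$ and $F_j(y)=\lambda_j\sigma(y_j/\delta_j)$. Then $F$ is monotone and $F(0)=0$. Since $a_js_j^{-r}=\eta$ and $s_j\le1$, we have $\|\Psi-\mathrm{id}\|_{C^r}=O(\eta)$. This also gives the Lipschitz bound on $y_j$.

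Let $M$ be upper triangular with unit diagonal and

$$M_{ji}=\frac{\lambda_j}{\lambda_i}\,\sigma_j\sigma_i(1-\chi_i)\qquad(i>j).$$

We have $\sigma_i^2=1$ wherever $\chi_i\ne1$. A telescoping sum therefore gives

$$(M\Omega)_j=\lambda_j\sigma_j\Big(\prod_{l>j}\chi_l+\sum_{i>j}(1-\chi_i)\prod_{l>i}\chi_l\Big)=\lambda_j\sigma_j=F_j\circ\Psi .$$

Each product of the functions $\sigma_i,\chi_i$ occurring here has $C^r$ norm $O(\delta_n^{-r})$. Also $\lambda_j\le\delta_n^{r+1}$, and $\lambda_j/\lambda_i\le\delta_n^{r+1}$ for $i>j$. Hence $\|\Omega\|_{C^r}$ and $\|M-I\|_{C^r}$ are $O(\delta_n)$. All implied constants depend only on $n$ and $r$, so $\Omega\in\mathcal F(n,r,\tau)$ for large $m$.

Finally, if $j$ is the largest index with $|y_j(x)|>\delta_j$, then $|\Omega_j(x)|=\lambda_j\ge\lambda_1$. $\square$

**Disclosure of digits.** To track what a method can know, we disclose binary digits of the coefficients. The procedure Reveal$_j(z)$ takes a point $z=(w,z_j)\in\mathbb R^{j-1}\times\mathbb R$.

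Call $\xi_{j,\nu}$ *active* if $b(w/s_j-\nu)>0$. At most $2^{n-1}$ coefficients are active. If the first $q_\nu\in\{0,1,\dots,\infty\}$ digits of $\xi_{j,\nu}$ are known, then $h_j(w)$ is confined to a known interval $W$ of length

$$|W|=a_j\sum_\nu b(w/s_j-\nu)\,2^{-q_\nu}. \tag{16}$$

The procedure has three steps.

1. While $\operatorname{dist}(z_j,W)\le4\delta_j$ and $|W|>\delta_j$, disclose the next digit of each active coefficient that is not completely known. These digits are called *paid*. Each round halves $|W|$.
2. If now $\operatorname{dist}(z_j,W)>4\delta_j$, the call is a *miss*. Otherwise it is a *hit*, and we disclose completely, without payment, every $\xi_{j,\nu}$ with $\|w-s_j\nu\|_\infty\le2s_j$.
3. A coefficient becomes a *seed* when it receives its $m$-th paid digit. If $j\ge2$, call Reveal$_{j-1}(s_j\nu)$ for each $\xi_{j,\nu}$ that became a seed in step 1.

For each point $x$ queried by a method, we run Reveal$_n(x)$. Suppose there are $T\le m^n$ queries. Each call creates at most $2^{n-1}$ seeds, so there are at most $P=2^{n^2}m^n$ calls at each level $j$. We take $m$ so large that Lemma 5 applies and

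$$4P\le2^m. \tag{17}$$

**Lemma 6.** *After Reveal$_n(x)$, the disclosed data determine $\Omega(x)$ and all derivatives of $\Omega$ at $x$. If the coefficient of level $1$ is not a seed, then $\|\Omega(x)\|\ge\lambda_1$.*

**Proof of Lemma 6.** At a hit, $|W|\le\delta_j=2^{-m}a_j$. The weights in (16) sum to one, so some active coefficient has $q_\nu\ge m$. Either this coefficient is a seed, or it was disclosed at an earlier hit $(w',z_j')$ of the same level. In the second case, $\|w-w'\|_\infty\le3s_j$. By induction on the hits, every hit $(w,z_j)$ at level $j$ has a seed $\xi_{j,\nu}$ with

$$\|w-s_j\nu\|_\infty\le3Ps_j. \tag{18}$$

In particular, a hit at level $1$ requires a seed at level $1$.

We now descend through the levels. Suppose that a call Reveal$_j(z)$ has been made with

$$\|z-(x_1,\dots,x_j)\|_\infty\le\delta_j. \tag{19}$$

This is true for $j=n$.

If that call was a miss, then $|y_j(z)|>4\delta_j$ and its sign is known. By Lemma 5, $|y_j(x)|>2\delta_j$ with the same sign. We stop the descent.

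If it was a hit, then $y_j$ is known in a neighbourhood of $x$, because $\delta_j<s_j$. If also $j\ge2$, then (17)–(19) give a seed $\xi_{j,\nu}$ with

$$\|s_j\nu-(x_1,\dots,x_{j-1})\|_\infty\le4Ps_j\le s_j/\eta=\delta_{j-1}.$$

Reveal$_{j-1}$ was called at $s_j\nu$, so (19) holds at level $j-1$ and the descent continues.

If the descent meets no miss, all $y_i$ are known near $x$, and so is $\Omega$. Otherwise it stops at some level $j$. Near $x$, the functions $y_i$ with $i>j$ are then known, $\sigma_j$ is a known constant, and $\chi_j=0$. By (15), the components $\Omega_i$ with $i\ge j$ are known near $x$ and the others vanish. This proves the first assertion.

Without a seed at level $1$, the descent must meet a miss. The second assertion then follows from Lemma 5. $\square$

**Lemma 7.** *For a deterministic method making $T\le m^n$ queries, the probability that the coefficient of level $1$ becomes a seed is at most $T(5\cdot4^n/m)^n$.*

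**Proof of Lemma 7.** By Lemma 6, each query and each decision to disclose digits depends only on previously disclosed data. Conditionally on these data, the undisclosed digits remain independent and unbiased.

Consider a call at level $j$ whose interval $W$ has initial length $\ell$. If $\ell\le\delta_j$, no digit is paid. Otherwise, $h_j(w)$ is conditionally a sum of at most $2^{n-1}$ independent terms, one of which is uniform on an interval of length at least $\ell/2^{n-1}$. Its conditional density is thus at most $2^{n-1}/\ell$.

Round $t+1$ takes place only if $2^{-t}\ell>\delta_j$ and

$$|h_j(w)-z_j|\le4\delta_j+2^{-t}\ell\le5\cdot2^{-t}\ell .$$

This has conditional probability at most $5\cdot2^{n-t}$. Summing over $t\ge0$, the expected number of rounds is at most $10\cdot2^n$. The call therefore pays for at most $5\cdot4^n$ digits of level $j$ in conditional expectation.

Let $N_j$ be the number of calls at level $j$, and let $N_0$ be the number of seeds at level $1$. For every $j\ge1$, the number of seeds at level $j$ is $N_{j-1}$, and each has received $m$ paid digits. Hence

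$$m\,\mathbb E N_{j-1}\le5\cdot4^n\,\mathbb E N_j .$$

Since $N_n=T$, we obtain $\mathbb P(N_0\ge1)\le\mathbb EN_0\le T(5\cdot4^n/m)^n$. $\square$

**Theorem 2.** *For every $n\ge1$ there is $\tau_n>0$ such that the following hold for all integers $r\ge1$ and all $0<\tau\le\tau_n$.*

*(i) Let $0<\varepsilon<1$ and $p=\lceil\log_2(3n/\varepsilon)\rceil$. For every $\Omega\in\mathcal F(n,r,\tau)$, Algorithm 1 with $Q=[-1,1]^n$, $B=I$ and $\alpha=2^{-p}$ finds a point with residual at most $\varepsilon$ within $3\,n!\,(6p+13)^n$ evaluations.*

*(ii) There are $c_2,\varepsilon_0>0$, depending only on $n,r,\tau$, with the following property. Let $0<\varepsilon\le\varepsilon_0$. Suppose that a randomized method makes at most $T$ queries, each returning the value and all derivatives of $\Omega$ at one point. If, for every $\Omega\in\mathcal F(n,r,\tau)$, its output has residual at most $\varepsilon$ with probability at least $1/2$, then*

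$$T\ge c_2\log^n(1/\varepsilon).$$

*Thus the worst-case evaluation complexity of $\mathcal F(n,r,\tau)$ is $\Theta(\log^n(1/\varepsilon))$ as $\varepsilon\to0$.*

**Proof of Theorem 2.** (i) Put $\Phi=M^T\Psi$. Then $\Omega^T\Phi=F(\Psi)^T\Psi\ge0$. The map

$$x-\Phi(x)=(I-M(x)^T)x-M(x)^T(\Psi(x)-x)$$

has $C^1$ norm $O(\tau)$ on $[-2,2]^n$, with a constant depending only on $n$. For small $\tau_n$, it is $5^{-n}$-Lipschitz there and maps $[-1,1]^n$ into itself. Assumption 1 holds at its fixed point, and $([-1,1]^n,I)$ is admissible. Since $\omega(\alpha)\le n\alpha$, the claim follows from Lemma 4.

(ii) Let $m$ be the largest integer with $\lambda_1=2^{-Km}>\varepsilon$. For small $\varepsilon_0$, Lemma 5 and (17) apply, and $m\ge\log_2(1/\varepsilon)/(2K)$. Count the output as one more query. If $T+1>m^n$, the desired bound holds.

Otherwise, draw $\Omega$ from (15), fix the random choices of the method, and apply Lemmas 6 and 7. Averaging over those choices gives

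$$\tfrac12\le(T+1)\,(5\cdot4^n/m)^n .$$

This proves the bound. $\square$

## 5. Application to Problems with Hidden Monotonicity

We now verify Assumption 1 for the problems described in the introduction.

**Proposition 1.** *Let $\Omega$ be continuous and let $x^*$ solve (1). Assumption 1 holds in each of the following cases.*

*(a) $x^*$ is interior to $E$, and (4) holds with $F,\Psi,M$ as specified there.*

*(b) $\Omega(x)=D\Psi(x)^TF(\Psi(x))$, where $F$ is pseudomonotone, $\Psi$ is a $C^2$ diffeomorphism of $\mathbb R^n$, and $\Psi(E)$ is convex. Here $x^*$ may lie on the boundary of $E$.*

*(c) $x^*$ is interior to $E$ and is a nondegenerate critical point of a $C^2$ function $V$ with $\Omega^T\nabla V\ge0$ near $x^*$.*

**Proof of Proposition 1.** (a) Put $y^*=\Psi(x^*)$ and $\Phi(x)=M(x)^T(\Psi(x)-y^*)$. Since $F(y^*)=0$, pseudomonotonicity gives

$$\Omega(x)^T\Phi(x)=F(\Psi(x))^T(\Psi(x)-y^*)\ge0 .$$

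The map $(M(x)-M(x^*))^T(\Psi(x)-y^*)$ has Lipschitz constant $O(\rho)$ on the ball of radius $\rho$ about $x^*$. Hence (A1) holds with $J=M(x^*)^TD\Psi(x^*)$. Finally, $G=0$ near $x^*$.

(b) The same argument with $M=D\Psi^{-T}$ gives (A1) and (A2), with $J=I$. For $q\in E$, the curve $t\mapsto\Psi^{-1}((1-t)\Psi(q)+ty^*)$, $0\le t\le1$, stays in $E$ and has initial velocity $-\Phi(q)$. Take $q=P_E(x)$. Since $G(x)=x-q$ is an outward normal to $E$ at $q$, we get $G(x)^T\Ph(q)\ge0$. For $x$ near $x^*$, strict differentiability then yields

$$G(x)^T\Phi(x)\ge(x-q)^T(\Phi(x)-\Phi(q))\ge\tfrac12\|x-q\|^2 .$$

(c) Take $\Phi=\nabla V$. $\square$

Example (3) with $E=\mathbb R^2$ falls under (a), and no linear $\Phi$ can serve for it. Suppose that $\Omega(x)^TAx\ge0$ near $0$. Substituting $x=(st^2,t)$, for fixed $s\in\mathbb R$ and small $t$, gives

$$(s-1)\big(A_{12}t^3+A_{11}st^4\big)+O(t^6)\ge0 .$$

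Using both signs of $t$ forces $A_{12}=0$. Then $A_{11}s(s-1)\ge0$ for all $s$, so $A_{11}=0$ and $A$ is singular.

The last result shows that (A3) cannot be omitted.

**Proposition 2.** *Let $n\ge2$, $r\ge1$, $\tau>0$ and $E=\{x:x_n\le0\}$. Consider the $2$-Lipschitz maps $\Omega=F\circ\Psi$ that have a zero in $E\cap[-1,1]^n$, where $F$ is monotone and $\Psi$ is a diffeomorphism with $\|\Psi-\mathrm{id}\|_{C^r}\le\tau$. For small $\varepsilon$, finding a point of $E$ with residual at most $\varepsilon$, with probability at least $1/2$, requires $c_3\varepsilon^{-(n-1)/r}$ evaluations in the worst case. Here $c_3>0$ depends only on $n,r,\tau$.*

**Proof of Proposition 2.** Write $x=(w,x_n)$ and put $s=(C\varepsilon)^{1/r}$, with $C=C(n,r,\tau)$ large. For $\nu\in(2\mathbb Z)^{n-1}$ with $\|s\nu\|_\infty\le1$, let

$$F(y)=(0,\dots,0,\min\{y_n,0\}),\qquad\Psi_\nu(x)=\big(w,\ x_n-2\varepsilon+2\varepsilon\,b(w/s-\nu)\big).$$

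For small $\varepsilon$, the map $F\circ\Psi_\nu$ belongs to the stated class. It vanishes at $(s\nu,0)\in E$, because $b(0)=1$.

Outside the column $\{\|w-s\nu\|_\infty<s\}$, it equals $(0,\dots,0,\min\{x_n-2\varepsilon,0\})$. This map does not depend on $\nu$ and has norm at least $2\varepsilon$ on $E$. The columns are disjoint, and their number $N$ is of order $s^{-(n-1)}$. For uniformly random $\nu$, a method with $T$ queries and one output meets the correct column with probability at most $(T+1)/N$. $\square$

## 6. Conclusions

Pseudomonotonicity is needed only near one solution, and only in coordinates that the method never sees. Under Assumption 1 and Hölder continuity, the slicing method reaches residual $\varepsilon$ in $O(\log^n(1/\varepsilon))$ evaluations. For each fixed $n$, neither randomization nor derivatives improve this worst-case order. The compatibility condition (A3) cannot be dropped.

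We have not proved that the points $x_k$ themselves converge, although every cluster point solves (1). Two questions remain open: the best dependence of the constants on $n$, and whether a polylogarithmic bound holds for changes of variables that are only bi-Lipschitz.
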